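# Prediction Sets When Actions May Be Unavailable: Coverage, Sharp Utility Guarantees, and Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Action-indexed prediction sets with policy-coupled coverage are known to be a lossless interface for risk-averse counterfactual decisions. This presumes that whoever builds the sets knows which actions can be taken. We ask what remains when the sets are published first and the max–min rule is then applied to a random menu of available actions.

Losslessness fails, and we determine the exact worst-case loss. With $K$ actions, policy-coupled coverage retains a fraction $1-(1-1/K)^K\ge 1-1/e$ of the optimal utility certificate. With a continuous label space, deliberately padding the sets raises the sharp constant to about $0.74$, a number defined by a delay equation. Allowing miscoverage $\gamma\alpha$ in place of $\alpha$ reduces the worst-case loss to about $1/(2\gamma)$ in general, but to about $e^{-\gamma}/\gamma$ with padding. Universal coverage over all actions, which is free without menus, retains only $\sqrt{\alpha/2}$. Finally, a conformal procedure has finite-sample policy-coupled coverage and attains the first two constants up to estimation error.

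## 1 Introduction

### 1.1 Prediction sets, decisions, and menus

Uncertainty is often quantified by one party and acted upon by another. A model developer reports a range of outcomes for every treatment, and a clinician chooses among the treatments in stock. A platform scores all its offers in advance, and shows one of those whose budgets have not run out.

Zheng and Jin (2026) give a decision-theoretic account of such reports. One set $C(x,a)$ is published for each potential outcome $Y(a)$, and the decision-maker takes the action whose set has the largest worst-case utility. *Policy-coupled coverage* asks that the chosen set contain the realized outcome with probability $1-\alpha$. They prove that optimizing such sets is as good as optimizing directly over policies and high-probability utility certificates. They also prove that *universal coverage*, meaning coverage under every policy, costs nothing more.

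**Menus of available actions.** The losslessness argument lets the designer select an action and then write sets that lead to it. If that action may be unavailable, the sets must encode a whole ranking. For expected utility this is harmless, since one conditional mean per action serves every menu. For prediction sets, a single number, the worst-case utility, must both rank an action and certify it. These two roles can conflict, which leads to our question:

> *How much utility can prediction sets certify if they are published before it is known which actions are available?*

### 1.2 Preview of results

We compare the best prediction sets with the best policy and certificate that are allowed to see the menu. The table gives the exact worst-case ratio, over all problems and all numbers of actions.

| Coverage requirement | Arbitrary label space | Continuous label space |
|---|---|---|
| Policy-coupled | $1-1/e$ | $\kappa_{\rm c}(1)\approx0.74$ |
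| Universal, over available actions | $1-1/e$ | $1-1/e$ |
| Universal, over all actions | $\sqrt{\alpha/2}$ | $\sqrt{\alpha/2}$ |

The guarantees hold for all $\alpha\le1/2$. The top right entry is sharp as $\alpha\to0$, and the others are sharp for each $\alpha\le1/4$.

Our first result (Theorem 3.2) gives the exact constant for every number of actions. Our second and main result (Theorem 3.3) solves the continuous case. There, the designer demotes a risky action by adding labels to its set, even labels of probability zero. A single delay equation describes both the best amount of padding and the hardest distributions of menus. Both theorems also give the exact trade-off between utility and extra miscoverage.

Our third result (Theorem 3.4) gives the last row. Finally, Section 4 constructs the sets from logged data.

### 1.3 Related work

The lossless-interface theorem is due to Kiyani et al. (2025) for a single outcome and to Zheng and Jin (2026) for counterfactual outcomes. Related work treats other objectives (Wang and Dobriban, 2026; Farzaneh and Simeone, 2026) and other safety requirements (Zhu et al., 2026; Jin and Egami, 2026). To our knowledge, this literature has not considered sets that must serve an unknown menu. Varying action sets are familiar in online learning (Kleinberg et al., 2010).

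After Lagrangian relaxation, our problem resembles pricing for buyers who take the most expensive item they consider (Aggarwal et al., 2004), and delegated choice (Kleinberg and Kleinberg, 2018). The proof of Theorem 3.2 adapts known devices. Its random threshold parallels the first-price auction argument of Syrgkanis and Tardos (2013) and the threshold assortments analyzed by Berbeglia and Joret (2020). Its hard instance is essentially a procurement problem, where $1-1/e$ is also the sharp constant (Anari et al., 2014). The quantity $(1-1/K)^K$ appears in a prophet inequality of Hill and Kertz (1983).

The closest methodological relative of Theorem 3.3 is Ekbatani et al. (2024). In a different problem, they use one differential equation to build both an algorithm and a matching instance that makes the decision-maker indifferent.

## 2 A decision-theoretic framework with menus

Let $X$ be the features, $\mathcal A=\{1,\dots,K\}$ the actions with $K\ge2$, and $Y(a)\in\mathcal Y$ the potential outcomes. The utility $u(a,y)$ is normalized to lie in $[0,1]$. The *menu* is a nonempty random subset $S\subseteq\mathcal A$ satisfying

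$$S\perp\{Y(a)\}_{a\in\mathcal A}\mid X. \tag{1}$$

Availability may otherwise depend on $X$ and be correlated across actions in any way. All rules may use an independent seed $\Xi\sim\mathrm{Unif}(0,1)$, and all maps are assumed measurable. For $c\in[0,1]$, write

$$F_{x,a}(c)=\mathbb P\big(u(a,Y(a))<c\mid X=x\big),\qquad L_a(c)=\{y\in\mathcal Y: u(a,y)\ge c\}.$$

Thus $F_{x,a}(c)$ is the conditional miscoverage of $L_a(c)$. It is nondecreasing, left-continuous, and zero at $c=0$.

### 2.1 Risk-averse objective: the direct problem

The benchmark chooses an action $\pi\in S$ and a certificate $\eta\in[0,1]$ as functions of $(X,S,\Xi)$:

$$V(\alpha)=\sup\big\{\mathbb E[\eta]:\ \mathbb P\big(u(\pi,Y(\pi))\ge\eta\big)\ge1-\alpha\big\}.$$

This is the RA-DPO program of Zheng and Jin (2026), with the menu observed. By (1), its constraint reads $\mathbb E[F_{X,\pi}(\eta)]\le\alpha$.

### 2.2 Prediction sets and three coverage notions

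A *design* is a collection of sets $C(x,a,\xi)\subseteq\mathcal Y$. It may depend on the joint law of all variables, but not on the realized menu. Define the *floor* and the *error* of action $a$ by

$$\ell_a=\inf_{y\in C(X,a,\Xi)}u(a,y),\qquad q_a=\mathbb P\big(Y(a)\notin C(X,a,\Xi)\mid X,\Xi\big).$$

As in Zheng and Jin (2026), the empty set has the maximal floor, here $1$. The max–min rule is $\pi_{\rm RA}=\arg\max_{a\in S}\ell_a$, with any fixed tie-breaking rule. Its expected certificate is $\mathrm{Val}(C)=\mathbb E[\max_{a\in S}\ell_a]$. We consider three measures of miscoverage:

$$\mathrm{Err}_1(C)=\mathbb E[q_{\pi_{\rm RA}}],\qquad \mathrm{Err}_2(C)=\mathbb E\Big[\max_{a\in S}q_a\Big],\qquad \mathrm{Err}_3(C)=\mathbb E\Big[\max_{a\in\mathcal A}q_a\Big].$$

Bounding the first gives policy-coupled coverage. Bounding the second gives coverage under every policy that respects the menu. Bounding the third gives coverage under every policy on $\mathcal A$, a guarantee that does not involve the law of the menu. Let

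$$V_k(\alpha)=\sup\{\mathrm{Val}(C):\mathrm{Err}_k(C)\le\alpha\}.$$

Then $V\ge V_1\ge V_2\ge V_3$. When $S\equiv\mathcal A$, all four coincide (Zheng and Jin, 2026, Section 3.1 and Appendix A).

### 2.3 Why is anything lost?

Take two actions with binary outcomes, and let failure have utility $0$. Action 1 always succeeds, pays $1-\epsilon$, and is available half of the time. Action 2 is always available, pays $1$ on success, and fails with probability $2\alpha$. Using action 2 only when necessary certifies almost $1$ at miscoverage $\alpha$.

Prediction sets cannot express this preference. If both sets contain only "success", the max–min rule always takes action 2, and the miscoverage is $2\alpha$. If the second set is $\mathcal Y$, the value falls to about $1/2$. Mixing the two designs gives about $3/4$.

With a richer label space there is a remedy: add to the second set a label whose utility is just below $1-\epsilon$. Section 3.2 determines how far this idea goes.

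**Remark.** No constant guarantee is possible without (1). Let action 1 be always available with Bernoulli$(1/2)$ utility, and let a worthless action be available exactly when action 1 fails. Then $V(\alpha)\ge1/2$. Any positive floor causes miscoverage at least $1/2$, so policy-coupled sets certify at most $2\alpha$.

## 3 Sharp guarantees for prediction sets with menus

We compare $V_k(\gamma\alpha)$ with $V(\alpha)$, where $\gamma\ge1$ is a slack factor. Fix a multiplier $\mu\ge0$ and a number $\beta>1$. For each $x$, give action $a$ a *value* and a *cost*:

$$v_a=\max\Big(\operatorname*{arg\,max}_{c\in[0,1]}\{c-\beta\mu F_{x,a}(c)\}\Big),\qquad m_a=\mu F_{x,a}(v_a). \tag{2}$$

The maximizer exists by upper semicontinuity. Comparing with $c=0$ shows that $v_a\ge\beta m_a$. The following reduction lets us argue one menu at a time. Its proof is in Appendix A.1.

**Proposition 3.1.** *Let $\kappa=\gamma/\beta$. Suppose that for every $\mu\ge0$ some design satisfies, for all $x$ and all menus $S$,*

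$$\mathbb E_\Xi\Big[\max_{a\in S}\ell_a-\mu\,q_{\pi_{\rm RA}}\Big]\ \ge\ \kappa\max_{a\in S}(v_a-\beta m_a). \tag{3}$$

*Then $V_1(\gamma\alpha)\ge\kappa V(\alpha)$ for all $\alpha\in(0,1)$. If (3) holds with $\max_{a\in S}q_a$ in place of $q_{\pi_{\rm RA}}$, the same bound holds for $V_2$.*

### 3.1 Arbitrary label spaces: withdrawing actions

Define

$$\kappa_K(\gamma)=\gamma\Big\{1-\Big(1-\frac1{\gamma K}\Big)^K\Big\},\qquad M_{K,\gamma}=\mathbb P\Big(\mathrm{Bin}\big(K,\tfrac1{\gamma K}\big)\ge2\Big),$$

and take $\beta=\gamma/\kappa_K(\gamma)$. For each $x$, relabel the actions so that the ratios $r_a=m_a/v_a$ are nondecreasing, with $0/0=0$. Put $r_{K+1}=1/\beta$. For $j=1,\dots,K$, with probability

$$w_j=\gamma\,\frac{r_{j+1}-r_j}{1-r_j},\qquad\text{publish}\quad C(x,a)=\begin{cases}L_a(v_a),&a\le j,\\ \mathcal Y,&a>j.\end{cases} \tag{4}$$

With the remaining probability, publish $\mathcal Y$ for every action. The proof of the next theorem is in Appendix A.2.

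**Theorem 3.2.** *Let $K\ge2$ and $\gamma\ge1$.*

*(a) Every problem satisfies $V_1(\gamma\alpha)\ge V_2(\gamma\alpha)\ge\kappa_K(\gamma)V(\alpha)$.*

*(b) Let $\alpha\le M_{K,\gamma}$. The infimum of $V_1(\gamma\alpha)/V(\alpha)$ over problems with binary outcomes is $\kappa_K(\gamma)$. Moreover, $V_2(\gamma\alpha)=\kappa_K(\gamma)V(\alpha)$ for some problem with $\mathcal Y=[0,1]$ and $u(a,y)=y$.*

The constant $\kappa_2(1)=3/4$ matches the example of Section 2.3. As $K\to\infty$, the constant decreases to $\gamma(1-e^{-1/\gamma})$. This equals $1-1/e$ at $\gamma=1$, and is $1-1/(2\gamma)+O(\gamma^{-2})$ for large $\gamma$.

### 3.2 Continuous label spaces: padding the sets

Call the label space *continuous* if $u(a,\mathcal Y)=[0,1]$ for every $a$. This places no restriction on the outcome distributions. It ensures that $L_a(c)$ has floor exactly $c$, so a floor can be lowered gradually.

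For $\beta>1$, let $\zeta(s)=\beta-1+e^{-s}$. Define $h$ and $\tau$ on $[0,\infty)$ by the delay equation

$$h=0\ \text{ on }[0,\beta),\qquad \tau(s)=\beta+\int_0^s\zeta(\sigma)\{1+h(\sigma)\}\,d\sigma,\qquad h(\tau(s))=\frac1{\zeta(s)}. \tag{5}$$

It has a unique solution, obtained one interval at a time. Set

$$H(t)=\int_0^th(\sigma)\,d\sigma,\qquad z_s(t)=\int_s^te^{H(\sigma)-H(t)}\,d\sigma,\qquad T(\beta)=\int_0^\infty\{1+h(t)\}e^{-t}\,dt.$$

To each pair $(v,m)$ with $v>\beta m$, attach an entry time $s$ and a path $\rho(t)$ for $t\ge s$:

$$\begin{aligned}
&s=0, &&\rho(t)=v-m(\beta-t)^+, &&\text{if } v>(\beta+1)m,\\
&s=\log\frac{m}{v-\beta m},\quad &&\rho(t)=m\big\{1+z_s\big(t\wedge\tau(s)\big)\big\},\quad &&\text{otherwise.}
\end{aligned} \tag{6}$$

If $v\le\beta m$, set $s=\infty$. Write $s_a,\rho_a$ for the entry time and path of $(v_a,m_a)$. The design draws one time $t$ with density $\{1+h(t)\}e^{-t}/T(\beta)$ and publishes

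$$C(x,a)=L_a(\rho_a(t))\ \text{ if }t\ge s_a,\qquad C(x,a)=\mathcal Y\ \text{ otherwise.} \tag{7}$$

As $t$ grows, an action enters with a padded set, which then shrinks to $L_a(v_a)$. Given $\mu$ and $t$, each set uses only the outcome distribution of its own action. The proof of the next theorem is in Appendix A.3.

**Theorem 3.3.** *For each $\gamma\ge1$, the equation $\beta=\gamma T(\beta)$ has a unique root $\beta>1$. Let $\kappa_{\rm c}(\gamma)=1/T(\beta)$.*

*(a) Every problem with a continuous label space satisfies $V_1(\gamma\alpha)\ge\kappa_{\rm c}(\gamma)V(\alpha)$.*

*(b) For every $\epsilon>0$ there are $K$ and $\alpha_0>0$ with the following property. For each $\alpha\le\alpha_0$, some problem with $\mathcal Y=[0,1]$ and $u(a,y)=y$ has $V_1(\gamma\alpha)\le(\kappa_{\rm c}(\gamma)+\epsilon)V(\alpha)$.*

*(c) We have $\kappa_{\rm c}(1)>2/3$, and $1-\kappa_{\rm c}(\gamma)\le e^{-\gamma}/(\gamma-1)$ for $\gamma>1$. As $\gamma\to\infty$,*

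$$1-\kappa_{\rm c}(\gamma)\sim e^{-\gamma}/\gamma.$$

Numerical quadrature of (5) gives $\beta\approx1.35$ and $\kappa_{\rm c}(1)\approx0.74$. These decimals are not used in any proof. At $\gamma=3$, the worst-case loss is about $15\%$ for binary labels and below $2.5\%$ for continuous ones.

### 3.3 Covering unavailable actions

The third coverage notion admits no constant guarantee. The proof is in Appendix A.4.

**Theorem 3.4.** *For $\alpha\le1/2$, every problem satisfies $V_3(\alpha)\ge\sqrt{\alpha/2}\,V(\alpha)$. For each such $\alpha$, the factor is best possible as $K\to\infty$, for both binary and continuous label spaces.*

**Summary of theoretical results.** Menus separate programs that are otherwise equivalent. A constant fraction of the optimum survives when coverage is required only for available actions. The further gain from padding is specific to policy-coupled coverage: by Theorem 3.2(b), it disappears in the worst case once every policy that respects the menu must be covered.

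## 4 Constructing conformal prediction sets

We observe i.i.d. data $(X_i,S_i,A_i,Y_i)$ with $Y_i=Y_i(A_i)$. The action is drawn from a known policy $\pi_0(\cdot\mid X_i,S_i)$, independently of the potential outcomes given $(X_i,S_i)$. We assume $\pi_0(a\mid x,S)\ge1/W$ for all $a\in S$.

Take $\gamma=1$. We use design (4) with $\kappa=\kappa_K(1)$ or, for a continuous label space, design (7) with $\kappa=\kappa_{\rm c}(1)$. Zheng and Jin (2026) handle the self-reference of policy-coupled coverage by fixing the induced action before calibration. Here we fix the whole design, and calibrate the probability of releasing it.

**Data splitting.** Divide the data into a training split, a learning split of size $n$, and a calibration split of size $n$.

**Step 1: model estimation.** Fit an outcome model on the training split, and let $\hat F_{x,a}$ be the resulting version of $F_{x,a}$. For $j=0,\dots,n$, let $C^j$ be the design built from $\hat F$ with $\mu_j=j/(n\alpha)$.

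**Step 2: learning the design.** Let $\hat R_j$ be the error of the chosen set of $C^j$ under the fitted model, averaged over the seed and the learning pairs $(X_i,S_i)$. Inequality (3), applied to the fitted model, gives $\hat R_n\le1/\mu_n=\alpha$.

Take the smallest $j$ with $\hat R_j\le\alpha$. If $j=0$, put $\tilde C=C^0$. Otherwise, let $\tilde C$ be the mixture of $C^{j-1}$ and $C^j$ whose averaged error equals $\alpha$.

**Step 3: conformal calibration.** Draw a seed $\Xi_i$ for each calibration point. Let $\tilde\pi_i$ be the action that $\tilde C$ selects from $S_i$, and set

$$Z_i=\frac{\mathbf 1\{A_i=\tilde\pi_i,\ Y_i\notin\tilde C(X_i,A_i,\Xi_i)\}}{\pi_0(A_i\mid X_i,S_i)},\qquad \hat p=\min\Big\{1,\frac{(n+1)\alpha}{W+\sum_{i=1}^nZ_i}\Big\}.$$

The final design $\hat C$ publishes $\tilde C$ with probability $\hat p$, and otherwise publishes $\mathcal Y$ for every action. This step is conformal risk control (Angelopoulos et al., 2024) for a loss that is linear in the release probability. The proof of the next theorem is in Appendix A.5.

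**Theorem 4.1.** *For any fitted model and an independent test point,*

$$\mathbb P\big(Y(\pi_{\rm RA})\in\hat C(X,\pi_{\rm RA},\Xi)\big)\ge1-\alpha.$$

*Moreover, condition on the training split and let $D=\mathbb E[\max_a\sup_c|\hat F_{X,a}(c)-F_{X,a}(c)|]$. Then*

$$\mathbb E[\mathrm{Val}(\hat C)]\ge\Big(1-\frac{\delta_n}{\alpha}\Big)\kappa V(\alpha)-\frac2n,\qquad \delta_n=2D+\sqrt{\frac{2\log(2n+2)}n}+\sqrt{\frac Wn}+\frac Wn.$$

## Discussion

Prediction sets are lossless when their designer can make the decision. If the menu is revealed later, the certificates must also rank the actions, and this has an exact price. The price depends on the coverage notion and on the label space, neither of which affects losslessness when all actions are available.

Our guarantees are worst-case statements, and we have not measured the loss on real data. We have also not determined the sharp constant for continuous label spaces at fixed $K$ or fixed $\alpha$.

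## References

Aggarwal, G., Feder, T., Motwani, R., and Zhu, A. (2004). Algorithms for multi-product pricing. *ICALP*.

Anari, N., Goel, G., and Nikzad, A. (2014). Mechanism design for crowdsourcing: An optimal $1-1/e$ competitive budget-feasible mechanism for large markets. arXiv:1405.2452.

Angelopoulos, A. N., Bates, S., Fisch, A., Lei, L., and Schuster, T. (2024). Conformal risk control. *ICLR*.

Berbeglia, G. and Joret, G. (2020). Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica*. arXiv:1606.01371.

Ekbatani, F., Niazadeh, R., Nuti, P., and Vondrák, J. (2024). Prophet inequalities with cancellation costs. arXiv:2404.00527.

Farzaneh, A. and Simeone, O. (2026). Conformal risk-averse decision making with optimized certainty equivalent risk control. arXiv:2608.28179.

Hill, T. P. and Kertz, R. P. (1983). Stop rule inequalities for uniformly bounded sequences of random variables. *Transactions of the American Mathematical Society*, 278.

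Jin, Y. and Egami, N. (2026). Conformal policy learning with distribution-free safety guarantees. arXiv:2609.17296.

Kiyani, S., Pappas, G., Roth, A., and Hassani, H. (2025). Decision theoretic foundations for conformal prediction: Optimal uncertainty quantification for risk-averse agents. arXiv:2502.02561.

Kleinberg, J. and Kleinberg, R. (2018). Delegated search approximates efficient search. arXiv:1806.06933.

Kleinberg, R., Niculescu-Mizil, A., and Sharma, Y. (2010). Regret bounds for sleeping experts and bandits. *Machine Learning*, 80.

Syrgkanis, V. and Tardos, É. (2013). Composable and efficient mechanisms. *STOC*.

Wang, T. and Dobriban, E. (2026). Optimal decision-making based on prediction sets. arXiv:2602.00989.

Zheng, Y. and Jin, Y. (2026). Prediction sets for counterfactual decisions: Coverage, optimality, and conformal prediction. arXiv:2607.02206.

Zhu, Z., Kiyani, S., Pappas, G., and Hassani, H. (2026). Conformal risk-averse decision making with action conditional guarantee. arXiv:2606.05551.

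## Appendix A Technical proofs

### A.1 Proof of Proposition 3.1

Two designs can be mixed using the seed, so $V_k$ is concave and nondecreasing on $[0,\infty)$. Let $\mu\ge0$ be a supergradient at $\gamma\alpha$. Every design then satisfies

$$\mathrm{Val}(C)-\mu\,\mathrm{Err}_k(C)\le V_k(\gamma\alpha)-\mu\gamma\alpha.$$

Take the design in (3), and any $(\pi,\eta)$ feasible for $V(\alpha)$. By (2) and (3), the left side is at least

$$\kappa\,\mathbb E[\eta-\beta\mu F_{X,\pi}(\eta)]\ge\kappa\,\mathbb E[\eta]-\mu\gamma\alpha.$$

Hence $V_k(\gamma\alpha)\ge\kappa\,\mathbb E[\eta]$. ∎

We will also use weak duality. Conditioning on the seed shows that, for any $\mu\ge0$,

$$V_k(\gamma\alpha)\le\mu\gamma\alpha+\sup_{C\text{ deterministic}}\{\mathrm{Val}(C)-\mu\,\mathrm{Err}_k(C)\}. \tag{8}$$

### A.2 Proof of Theorem 3.2

Write $p=1-1/(\gamma K)$, so that $1-r_{K+1}=p^K$.

**Step 1: the guarantee.** By the AM–GM inequality,

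$$\sum_{j=1}^Kw_j=\gamma\sum_{j=1}^K\Big(1-\frac{1-r_{j+1}}{1-r_j}\Big)\le\gamma K\Big\{1-\Big(\frac{p^K}{1-r_1}\Big)^{1/K}\Big\}\le1.$$

So (4) is well defined. When index $j$ is drawn, every action satisfies $\mu q_a\le r_j\ell_a$. Therefore

$$\max_{a\in S}\ell_a-\mu\max_{a\in S}q_a\ge(1-r_j)\max_{a\in S}\ell_a\ge0.$$

The left side is also nonnegative when all sets equal $\mathcal Y$. For $i\in S$ and $j\ge i$, it is at least $(1-r_j)v_i$. Its expectation is thus at least

$$\sum_{j\ge i}w_j(1-r_j)v_i=\gamma\Big(\frac1\beta-r_i\Big)v_i=\kappa_K(\gamma)(v_i-\beta m_i).$$

This is the stronger form of (3), and part (a) follows.

**Step 2: a hard problem.** Use no features. Let $S=\{J,\dots,K\}$, where $\mathbb P(J\le j)=p^{K-j}$ for $j=1,\dots,K$, and now put $r_j=1-p^{j-1}$. Then

$$(1-r_j)\,\mathbb P(J\le j)=p^{K-1},\qquad \mathbb E[r_J]=1-p^K-K(1-p)p^{K-1}=M_{K,\gamma}.$$

Let $\mu=M_{K,\gamma}/\alpha\ge1$, and let $Y(j)\in\{0,1\}$ with $\mathbb P(Y(j)=0)=r_j/\mu$. Taking action $J$ and certifying success has miscoverage $\alpha$.

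First let $\mathcal Y=\{0,1\}$, $u(j,0)=0$, and $1-\epsilon<u(1,1)<\dots<u(K,1)\le1$. Then $V(\alpha)\ge1-\epsilon$. Fix a deterministic design. Any set other than $\{1\}$ has $\ell_a-\mu q_a\le0$, because either its floor is $0$ or it is empty.

Let $j$ be the largest action with set $\{1\}$, if there is one. Menus are upper intervals, so no other action with this set is ever chosen. Action $j$ can be chosen only when $J\le j$. Hence $\mathrm{Val}-\mu\,\mathrm{Err}_1\le p^{K-1}$. By (8) and $\gamma K(1-p)=1$,

$$V_1(\gamma\alpha)\le p^{K-1}+\gamma M_{K,\gamma}=\gamma(1-p^K)=\kappa_K(\gamma).$$

Next let $\mathcal Y=[0,1]$ and $u(a,y)=y$, so that $V(\alpha)=1$. Let $j$ be the largest action with positive floor, if there is one. Its set omits $0$, so $\mu q_j\ge r_j$. Thus $\max_S\ell_a-\mu\max_Sq_a$ is at most $1-r_j$ when $J\le j$, and at most $0$ otherwise. The same calculation gives $V_2(\gamma\alpha)\le\kappa_K(\gamma)$. ∎

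### A.3 Proof of Theorem 3.3

In Steps 1–3, $\beta>1$ is arbitrary. Dots denote time derivatives, which exist almost everywhere.

**Step 1: the delay equation.** Put $t_0=0$ and $t_1=\beta$. If $h$ is known on $[0,t_k)$, then (5) determines the strictly increasing function $\tau$ on $[0,t_k]$. With $t_{k+1}=\tau(t_k)$, it then determines $h$ on $[t_k,t_{k+1})=\tau([t_{k-1},t_k))$.

Since $\frac d{ds}H(\tau(s))=1+h(s)$ and $H(\beta)=0$,

$$H(\tau(s))=s+H(s). \tag{9}$$

Thus $H(t_{k+1})-H(t_k)=t_k\ge\beta$ for $k\ge1$. As $h<1/(\beta-1)$, it follows that $t_k\to\infty$. The solution is therefore global and unique, and $\tau(s)>s$.

On $[\beta,\infty)$, the function $h$ increases continuously from $1/\beta$ towards $1/(\beta-1)$. Consequently,

$$1+\frac{e^{-\beta}}\beta\le T(\beta)\le1+\frac{e^{-\beta}}{\beta-1}. \tag{10}$$

Next, the function $\int_s^{\tau(s)}e^{H(\sigma)}d\sigma-\zeta(s)e^{s+H(s)}$ vanishes at $s=0$. By (5) and (9), its derivative is

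$$e^{s+H}\zeta(1+h)-e^{H}+e^{H}-\zeta(1+h)e^{s+H}=0,$$

with all functions evaluated at $s$. Hence $z_s(\tau(s))=\zeta(s)$.

On $[s,\tau(s)]$ we have $h\le1/\zeta(s)$, so $\dot z_s=1-hz_s\ge1-z_s/\zeta(s)$. Therefore $e^{t/\zeta(s)}\{z_s(t)-\zeta(s)\}$ is nondecreasing in $t$, and it vanishes at $\tau(s)$. It follows that $z_s\le\zeta(s)$, $hz_s\le1$ and $\dot z_s\ge0$ on this interval.

In the second case of (6), $v=m\{1+\zeta(s)\}$. So on $[s,\tau(s)]$ the path rises from $m$ to $v$, and

$$\dot\rho=m-h(\rho-m)\ge0. \tag{11}$$

In both cases of (6), for $t\ge s$,

$$m\le\rho\le v,\qquad e^{-s}\rho(s)=v-\beta m,\qquad \dot\rho\ge m-h(\rho-m). \tag{12}$$

The last relation is an equality until time $\beta$ in the first case, and until $\tau(s)$ in the second. Afterwards $\rho=v$, and the relation holds because $h(v-m)\ge m$.

**Step 2: an envelope inequality.** Fix finitely many pairs $(v_a,m_a)$, $a\in S$. Call $a$ active at time $t$ if $t\ge s_a$. Let $\psi(t)$ be the largest $\rho_a(t)$ among active $a$. Let $g(t)=\rho_a(t)-m_a$ for any measurable choice of maximizer. Put $\psi=g=0$ when nothing is active. We claim that

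$$\int_0^\infty\{1+h(t)\}e^{-t}g(t)\,dt\ \ge\ \max_{a\in S}(v_a-\beta m_a)^+. \tag{13}$$

By (12), $g\ge0$. Fix $i\in S$ with $v_i>\beta m_i$. The function $\psi$ is bounded, and it is Lipschitz apart from finitely many upward jumps. At almost every $t>s_i$, every maximizer $a$ has $\dot\rho_a=\dot\psi$, since $\psi-\rho_a$ has a local minimum there. By (12),

$$-\frac d{dt}\{e^{-t}\psi\}=e^{-t}(\rho_a-\dot\rho_a)\le e^{-t}(1+h)(\rho_a-m_a)=e^{-t}(1+h)g.$$

Because the jumps are upward, the integral of the left side over $(s_i,\infty)$ is at least $e^{-s_i}\psi(s_i)\ge v_i-\beta m_i$. This proves (13).

**Step 3: the factor $T(\beta)$ is exact.** We work in an auxiliary model. A *market* consists of finitely many items with values $v_i>0$ and costs $m_i\ge0$, together with a random nonempty menu $S$.

A *bid profile* either withdraws item $i$ or gives it a bid $c_i\in(0,v_i]$. The profit on $S$ is the largest $c_i-m_i$ among the highest bidders in $S$. It is zero if all of $S$ is withdrawn. Let $\Pi$ be the supremum of the expected profit over profiles, and let

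$$B=\mathbb E\Big[\max_{i\in S}(v_i-\beta m_i)^+\Big].$$

Inequality (13) gives $B\le T(\beta)\Pi$. We show that

$$T(\beta)=\sup\{B/\Pi:\ \text{markets with }\Pi>0\}. \tag{14}$$

*(3a) The target.* Define

$$r(t)=\frac{h(t)}{1+h(t)},\qquad Q(t)=\int_0^t\{1+h(\sigma)\}e^{-\sigma}d\sigma,\qquad b(t)=e^{-t}+\frac{Q(t)}{1+h(t)}.$$

Note that $r(t)<1/\beta$. Call a market a *$t$-market* if the following hold:

- every item has $\beta m_i<v_i\le1$;
- a distinguished item, the *root*, has value $1$ and cost $r(t)$;
- the root belongs to every menu, and is the whole menu with positive probability.

Let $\bar b(t)$ be the supremum of the numbers $b'$ such that, for every $\epsilon>0$, some $t$-market has $\Pi\le1-r(t)+\epsilon$ and $B\ge b'$. We claim that $\bar b\ge b$.

The market consisting of the root alone gives $\bar b\ge0$. For $t<\beta$ it gives $\bar b(t)\ge1=b(t)$. Fix $t^*\ge\beta$ and let

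$$\delta=\sup_{t\le t^*}\{b(t)-\bar b(t)\}^+<\infty.$$

It suffices to show that $\delta=0$.

*(3b) A recursive construction.* Let $t=\tau(s)\le t^*$ and $m=r(t)$. Then $1=m\{1+\zeta(s)\}$, so the pair $(1,m)$ has entry time $s$. Its path $\rho$ satisfies (11) on $[s,t]$. Put

$$\Omega(\sigma)=\exp\Big(-\int_\sigma^t(1+h)\Big).$$

Using (11) and $\dot\Omega=(1+h)\Omega$, direct differentiation gives

$$\frac d{d\sigma}\big[\Omega(\rho-m)\big]=\Omega\rho,\qquad \frac d{d\sigma}\Big[\Omega\big\{e^{-\sigma}\rho+Q(\rho-m)\big\}\Big]=\dot\Omega\,\rho\,b. \tag{15}$$

Take $\epsilon>0$ and a partition $s=\sigma_0<\dots<\sigma_N=t$. For each $j<N$, choose a $\sigma_j$-market with $\Pi\le1-r(\sigma_j)+\epsilon$ and $B\ge b(\sigma_j)-\delta-\epsilon$. Multiply its values and costs by $\rho(\sigma_j)$, and call the result $\mathcal M_j$. The root of $\mathcal M_j$ has cost $\rho(\sigma_j)r(\sigma_j)\le m$, because $h(\rho-m)\le m$ by (11).

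Form a $t$-market from disjoint copies of the $\mathcal M_j$ and a new root $(1,m)$. With probability $\omega_j=\Omega(\sigma_{j+1})-\Omega(\sigma_j)$, the menu is the new root together with a menu drawn from $\mathcal M_j$; call this branch $j$. With the remaining probability $\Omega(s)$, the menu is the new root alone.

*(3c) No bid of the root gains anything.* Fix a profile in which the new root bids $c$, writing $c=0$ if it is withdrawn. Let $k$ be the smallest index with $\rho(\sigma_k)\ge c$.

On branches $j<k$, all other values are below $c$. On these branches, and when the root is alone, the profit is therefore at most $\rho(\sigma_k)-m$. These events have total probability $\Omega(\sigma_k)$.

On a branch $j\ge k$, delete the new root, and raise the bid of the root of $\mathcal M_j$ to $c$ if it was lower or withdrawn. This is a legal profile for $\mathcal M_j$, and the highest bid in each menu is unchanged. Highest bidders from $\mathcal M_j$ remain highest bidders. If the new root was a highest bidder, it has been replaced by one of no greater cost. So the profit does not decrease, and the original expected profit on this branch is at most $\rho(\sigma_j)/\{1+h(\sigma_j)\}+\epsilon$. Hence

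$$\Pi\le\epsilon+\max_{0\le k\le N}\Big[\Omega(\sigma_k)\{\rho(\sigma_k)-m\}+\sum_{j=k}^{N-1}\omega_j\frac{\rho(\sigma_j)}{1+h(\sigma_j)}\Big].$$

The function $\rho/(1+h)$ is bounded with at most one discontinuity, and $\Omega$ is Lipschitz. As the mesh tends to zero, the sum therefore differs from $\int_{\sigma_k}^t\Omega\rho$ by $o(1)$, uniformly in $k$. The first identity in (15) now gives $\Pi\le1-m+\epsilon+o(1)$.

*(3d) Closing the recursion.* By construction,

$$B\ge\Omega(s)(1-\beta m)+\sum_{j<N}\omega_j\rho(\sigma_j)b(\sigma_j)-\{1-\Omega(s)\}\delta-\epsilon.$$

The sum tends to $\int_s^t\dot\Omega\rho b$. The bracket in the second identity of (15) equals $\Omega(s)(1-\beta m)$ at $s$, and equals $b(t)$ at $t$. Letting the mesh and $\epsilon$ tend to zero gives

$$b(t)-\bar b(t)\le\{1-\Omega(s)\}\delta\le\big\{1-e^{-t^*-H(t^*)}\big\}\delta.$$

Taking the supremum over $t\le t^*$ forces $\delta=0$.

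So for every $t$, the supremum of $B/\Pi$ over $t$-markets is at least $b(t)\{1+h(t)\}\ge Q(t)$. Since $Q(t)\to T(\beta)$, this proves (14).

**Step 4: the root $\beta$, and part (c).** For a fixed market, $B$ is convex and nonincreasing in $\beta$, while $\Pi$ does not depend on $\beta$. By (14), $T$ is convex and nonincreasing on $(1,\infty)$. Being finite, it is continuous.

Hence $\beta/T(\beta)$ is continuous and strictly increasing. By (10), it is below $1$ near $\beta=1$ and tends to infinity. The root therefore exists and is unique.

Also by (10), $T(3/2)\le1+2e^{-3/2}<3/2$. So at $\gamma=1$ we have $\beta<3/2$ and $\kappa_{\rm c}(1)=1/\beta>2/3$. In general, $\beta\ge\gamma$ and $1-\kappa_{\rm c}=(T-1)/T$. Moreover, $\beta-\gamma=\gamma(T-1)\to0$ as $\gamma\to\infty$. The remaining claims follow from (10).

**Step 5: part (a).** Under (7), an active action has floor $\rho_a(t)>0$ and $\mu q_a=\mu F_{x,a}(\rho_a(t))\le m_a$. An inactive action has floor and error zero. Thus $\max_S\ell_a-\mu q_{\pi_{\rm RA}}\ge g(t)$, with $\pi_{\rm RA}$ as the maximizer defining $g$. Dividing (13) by $T(\beta)$ gives (3) with $\kappa=1/T(\beta)=\gamma/\beta$, and Proposition 3.1 applies.

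**Step 6: part (b).** Write $\kappa=\kappa_{\rm c}(\gamma)$. By Step 3, some $t$-market with $t\ge\beta$ has $\Pi\le(\kappa+\epsilon)B$. Let $i(S)$ attain the maximum in $B$. Put $\bar v=\mathbb E[v_{i(S)}]$ and $\alpha_0=\mathbb E[m_{i(S)}]$, so that $B=\bar v-\beta\alpha_0$. The root has positive cost and is sometimes alone, so $\alpha_0>0$.

Given $\alpha\le\alpha_0$, let $\mu=\alpha_0/\alpha\ge1$. Take the items as actions, with the same menus and no features. Let $Y(i)=0$ with probability $m_i/\mu$, and $Y(i)=v_i$ otherwise. Choosing $i(S)$ and certifying $v_{i(S)}$ shows that $V(\alpha)\ge\bar v$.

Fix a deterministic design. If $\ell_i>v_i$, then $q_i=1$ and $\ell_i-\mu q_i\le0$. If $\ell_i>0$, then the set omits $0$ and $\mu q_i\ge m_i$. Withdraw every item with $\ell_i-\mu q_i\le0$, and let each other item bid $\ell_i\in(m_i,v_i]$.

On every menu, the profit of this profile is nonnegative and at least $\ell_{\pi_{\rm RA}}-\mu q_{\pi_{\rm RA}}$. By (8) and $\gamma=\kappa\beta$,

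$$V_1(\gamma\alpha)\le\Pi+\gamma\alpha_0\le(\kappa+\epsilon)(\bar v-\beta\alpha_0)+\kappa\beta\alpha_0\le(\kappa+\epsilon)V(\alpha).\qquad∎$$

### A.4 Proof of Theorem 3.4

**Step 1: the guarantee.** Let $\theta_0+\theta_1s$ be a supporting line of the concave function $V_3(s)$ at $s=\alpha$. Then $\theta_0,\theta_1\ge0$ and $\theta_0+\theta_1\ge V_3(1)=1$.

Let $(\pi,\eta)$ be feasible for $V(\alpha)$, and put $Z=F_{X,\pi}(\eta)$. For $s\ge0$, consider the design $L_a(c_a)$ with $c_a=\max\{c\in[0,1]:F_{x,a}(c)\le s\}$. It has $\mathrm{Err}_3\le s$, and $c_\pi\ge\eta$ whenever $Z\le s$. Hence $\mathbb E[\eta\mathbf 1\{Z\le s\}]\le\theta_0+\theta_1s$, and

$$\alpha\ge\mathbb E[\eta Z]=\int_0^\infty\mathbb E[\eta\mathbf 1\{Z>s\}]\,ds\ge\int_0^\infty(\mathbb E[\eta]-\theta_0-\theta_1s)^+\,ds.$$

This yields $\mathbb E[\eta]\le\theta_0+\sqrt{2\alpha\theta_1}$. Now $\sqrt{\theta_1}\le(1+\theta_1)/2\le\theta_0/2+\theta_1$, and $\sqrt{\alpha/2}\le1/2$. Therefore

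$$\sqrt{\alpha/2}\;\mathbb E[\eta]\le\theta_0/2+\alpha\sqrt{\theta_1}\le\theta_0+\alpha\theta_1=V_3(\alpha).$$

**Step 2: a hard problem.** Let $S$ be a uniformly random singleton, and let $u(a,y)=y$. Let $Y(j)\in\{0,1\}$ with $\mathbb P(Y(j)=0)=j/K$. The label space may be $\{0,1\}$ or $[0,1]$.

A positive floor for action $j$ requires $q_j\ge j/K$. So for each seed, the value is at most $\max_aq_a$, and $V_3(\alpha)\le\alpha$. On the other hand, certifying success on actions $1,\dots,j$ gives $V(\alpha)\ge j/K$ whenever $j(j+1)\le2\alpha K^2$. The best such bound tends to $\sqrt{2\alpha}$ as $K\to\infty$. ∎

### A.5 Proof of Theorem 4.1

**Step 1: coverage.** Condition on the training and learning splits. The $Z_i$ are i.i.d. in $[0,W]$, with mean $R=\mathrm{Err}_1(\tilde C)$. Let $Z_{n+1}$ be an independent copy. By exchangeability, with $0/0=0$, the miscoverage of $\hat C$ is

$$\mathbb E[\hat p]R=\mathbb E[\hat pZ_{n+1}]\le(n+1)\alpha\,\mathbb E\Big[\frac{Z_{n+1}}{\sum_{i=1}^{n+1}Z_i}\Big]\le\alpha.$$

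**Step 2: the value of $\tilde C$.** Condition on the training split. We may assume $D\le\alpha$, since otherwise the bound is trivial. Let $\Delta=\max_j|\hat R_j-\mathbb E\hat R_j|$. Hoeffding's lemma and the sub-Gaussian maximal inequality give $\mathbb E\Delta\le\sqrt{\log(2n+2)/(2n)}$.

Let $\tilde R$ be the population error of $\tilde C$ under the fitted outcome model, so that $\tilde R\le\alpha+\Delta$. All published sets have the form $L_a(c)$, so $R\le\tilde R+D\le\alpha+\Delta+D$.

We claim that $\mathrm{Val}(\tilde C)\ge\lambda\kappa V(\alpha)-2/n$ for some $\lambda\in[0,1]$ with $1-\lambda\le(D+\Delta)/\alpha$. If $j=0$, then (3) gives $\mathrm{Val}(\tilde C)\ge\kappa$, and $\lambda=1$ works.

Otherwise $\tilde R\ge\alpha-\Delta$. Any $(\pi,\eta)$ feasible for $V(\alpha)$ has $\mathbb E[\hat F_{X,\pi}(\eta)]\le\alpha+D$. Apply (3) under the fitted model to $C^{j-1}$ and $C^j$, and write $\mu=\mu_{j-1}$. Since $(\mu_j-\mu)(\alpha+D)\le2/n$,

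$$\mathrm{Val}(\tilde C)-\mu\tilde R\ \ge\ \max\big\{0,\ \kappa V(\alpha)-\mu(\alpha+D)-2/n\big\}.$$

Put $\lambda=\min\{1,\tilde R/(\alpha+D)\}$. The maximum is at least $\lambda$ times its second argument, and $\lambda\mu(\alpha+D)\le\mu\tilde R$. This proves the claim.

**Step 3: the cost of calibration.** With $\bar Z=n^{-1}\sum_{i=1}^nZ_i$,

$$1-\hat p\le\frac{(W/n+\bar Z-\alpha)^+}{\alpha}\le\frac{W/n+|\bar Z-R|+\Delta+D}{\alpha}.$$

The conditional variance of $Z_i$ is at most $WR\le W$, so $\mathbb E|\bar Z-R|\le\sqrt{W/n}$. Finally,

$$\mathrm{Val}(\hat C)\ge\hat p\,\mathrm{Val}(\tilde C)\ge\{1-(1-\hat p)-(1-\lambda)\}\,\kappa V(\alpha)-2/n.$$

Taking expectations completes the proof. ∎
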